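\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\seeapp}[1]{\noindent\textbf{Proof:}\hspace{0.2in}See Appendix #1.\hfill$\Box$\medskip}

\title{Sign-Full Random Projections Beat Every Symmetric Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sign-full random projections keep one bit for each projection of a stored vector and leave the query unquantized. This improves on keeping signs on both sides. Could a better quantizer, used on both sides, recover the same gain? For near-neighbor retrieval we prove that it cannot. At \emph{every} similarity $0<\rho<1$, sign-full projections carry strictly more information per bit than any scheme that gives the stored vector and the query the same number of bits, in any dimension and with any codebooks.

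\medskip\noindent We also determine the order of the price of quantizing the query at high similarity. Let $\theta=\cos^{-1}\rho\to0$. The best symmetric scheme wastes a fraction $\Theta\big(\theta\sqrt{\log(1/\theta)}\big)$ of its bits. The corresponding orders are $\theta\log(1/\theta)$ for sign-sign, $\theta$ for sign-full, and $\theta^2$ for the best scheme with a full query. For unequal budgets, any two quantizers satisfy $H(U|V)\,H(V|U)\ge(1-\rho^2)\,H(U)\,H(V)$, and this tradeoff is tight up to logarithmic factors as $\rho\to1$. \textbf{(Complete proofs are given in the appendices.)}
\end{abstract}

\section{Introduction}

Let $u,v\in\mathbb{R}^D$ be unit vectors with cosine similarity $\rho$, where $u$ is stored and $v$ is a query. Projecting both on $n$ independent Gaussian directions gives $x,y\in\mathbb{R}^n$ with
\begin{equation}\label{eq:model}
\begin{bmatrix}x_j\\y_j\end{bmatrix}\sim N\left(\begin{bmatrix}0\\0\end{bmatrix},\begin{bmatrix}1&\rho\\\rho&1\end{bmatrix}\right),\quad\text{iid},\qquad j=1,\dots,n.
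\end{equation}
Sign-sign projections \cite{GW,Charikar} compare $\sgn(x)$ with $\sgn(y)$. Li \cite{Li} analyzed sign-full projections, which compare $\sgn(x)$ with $y$ itself. He found that they need roughly half the storage for the same variance, and that they rank near neighbors better. Unquantized or differently quantized queries are also used in \cite{Dong,Jegou,Neyshabur,LiLi,RaBitQ,Turbo}.

A comparison of two particular schemes leaves the source of the gain unclear. Symmetry may be costly in itself, or the sign may simply be a poor symmetric quantizer. To decide, one needs a bound that holds for all quantizers.

Throughout, $0<\rho<1$ (for negative $\rho$, replace $y$ by $-y$), and
\[
\theta=\cos^{-1}\rho,\qquad \sigma=\sin\theta=\sqrt{1-\rho^2},\qquad \ell=\log(1/\theta).
\]
Logarithms are natural, $h$ is the binary entropy function, and $\phi,\Phi$ are the standard normal pdf and cdf.

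\subsection{Information per Stored Bit}

We measure a scheme by the mutual information between the stored code and what is kept of the query, divided by the size of the code. If this ratio is $C$, then $k$ bits per vector suffice to find a neighbor among about $2^{kC}$ unrelated vectors, and no more (Section~\ref{sec:search}). The ratio was used to compare hash codes in \cite{Ferdowsi}. For sign-sign projections it is
\[
C_1=1-\frac{h(\theta/\pi)}{\log2},\qquad\text{so that}\qquad 1-C_1\sim\frac{\theta\ell}{\pi\log 2}\quad\text{as }\theta\to0.
\]

\subsection{Schemes with a Full Query}

For sign-full projections the ratio is
\[
C_s=\frac{I(\sgn(x_1);y_1)}{\log2}=1-\frac{E\,h\big(\Phi(\rho y_1/\sigma)\big)}{\log 2}.
\]
It is determined closely by the following bounds.

\begin{lemma}\label{lem:sf}
Let $\kappa=2/(\pi\log2)=0.91844\ldots$ Then
\[
\max\Big\{\kappa(1-\sigma),\ 1-\sigma\big(1.0022+0.0419\rho^2\big)\Big\}\ \le\ C_s\ \le\ 1-\sigma .
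\]
\end{lemma}
\seeapp{A}

With a full query and an arbitrary quantizer for $x$, the best ratio is known to be $C_f=\rho^2$, the Gaussian strong data processing constant \cite{ErkipCover}. Its role in compressed databases is studied in \cite{Tuncel}.

\subsection{Schemes with a Quantized Query}

A \emph{quantizer} is a measurable, possibly randomized, map from $\mathbb{R}^n$ to a finite set. Let $U$ and $V$ be the outputs of two quantizers on $x$ and $y$, with independent internal randomness. Shared randomness can be handled by conditioning on it. The rates are
\[
K_1=I(U;x),\qquad K_2=I(V;y),\qquad K=\tfrac12(K_1+K_2).
\]
For deterministic quantizers $K_1=H(U)$ and $K_2=H(V)$, so entropy coding is already accounted for. Define
\[
C_q=\sup\frac{I(U;V)}{K},
\]
where the supremum is over all $n$ and all pairs of quantizers with $K>0$. This includes every symmetric scheme, in which one quantizer is used on both sides.

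Maximizing $I(U;V)$ under two rate constraints is a long-standing problem. It arises in testing against independence \cite{AC,Han} and in pattern recognition \cite{WO}, and it is also called biclustering \cite{PPM} or the double-sided information bottleneck \cite{DOS}. Data processing gives $C_q\le\rho^2$. Westover and O'Sullivan \cite{WO} gave general inner and outer bounds and evaluated them for jointly Gaussian auxiliary variables. For the related problem of squared error at $\rho=0$, Ordentlich and Polyanskiy \cite{OP} found the optimal two-sided tradeoff. To our knowledge, neither the comparison of $C_q$ with $C_s$ at general $\rho$ nor the order of $1-C_q$ as $\rho\to1$ has appeared in the literature.

\section{Limits for Quantized Queries}

We start with an inequality that holds for all pairs of rates.

\begin{theorem}\label{thm:product}
For every $n$ and every pair of quantizers,
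\begin{equation}\label{eq:product}
\big(K_1-I(U;V)\big)\big(K_2-I(U;V)\big)\ \ge\ (1-\rho^2)\,K_1K_2 .
\end{equation}
For deterministic quantizers this reads $H(U|V)H(V|U)\ge(1-\rho^2)H(U)H(V)$. Consequently $C_q\le1-\sigma$.
\end{theorem}
\seeapp{B}

At high similarity, a symmetric scheme therefore wastes a fraction at least $\sigma$ of its bits, against $\sigma^2$ with a full query.

Theorem~\ref{thm:product} does not separate $C_q$ from $C_s$, because $C_s\le1-\sigma$ as well. Nor can the outer bound of \cite{WO}. That bound replaces $I(U;V)$ by $K_1+K_2-I(U,V;x,y)$ and keeps only the two Markov chains $U-x-y$ and $x-y-V$. For low-rate jointly Gaussian $U,V$ with correlation $c$,
\[
I(U,V;x,y)\sim\frac{K_1+K_2-2c\rho\sqrt{K_1K_2}}{1-c^2},
\]
and minimizing over $c$ gives exactly the equality case of (\ref{eq:product}).

The next lemma goes further. It uses the fact that $U$ and $V$ become independent once the common Gaussian part of $x$ and $y$ is revealed. Call a quantizer \emph{smooth} if its output probabilities are bounded away from zero and have bounded derivatives of all orders. Restricting to smooth quantizers does not change $C_q$ (Appendix B).

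\begin{lemma}\label{lem:master}
For each pair of smooth quantizers there is a continuous nonincreasing function $\psi\ge0$ on $[0,1]$, not depending on $\rho$, with $\int_0^1\psi=K$ and the following property. Let $r:[0,1]\to[0,1]$ and $m:[0,1]\to[0,\infty)$ be bounded and piecewise continuous, with $\int_0^1r=\rho$. Then
\begin{equation}\label{eq:master}
I(U;V)\le\int_0^1\Big\{\Gamma(t)\psi(t)+m(t)\big[\psi(w(t))-\psi(t)\big]\Big\}\,dt,
\end{equation}
where
\[
\Gamma=\frac12\Big(\sqrt{1+r}-\sqrt{1-r+m}\Big)^2,\qquad w(t)=\int_0^t(1-r(s))\,ds .
\]
\end{lemma}
\seeapp{C}

The dimension and the codebooks enter (\ref{eq:master}) only through the single function $\psi$, and we are free to choose $r$ and $m$. The choice $r\equiv\rho$, $m\equiv0$ returns $C_q\le1-\sigma$. Two better choices, one for $\rho\le1/2$ and one for $\rho\ge1/2$, give our main result.

\begin{theorem}\label{thm:main}
For every $0<\rho<1$,
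\[
C_q<C_s .
\]
\end{theorem}
\seeapp{D}

Many applications concern high similarity. There, the ratio of the two wasted fractions, $(1-C_q)/(1-C_s)$, is unbounded.

\begin{theorem}\label{thm:high}
As $\theta\to0$,
\[
\Big(\frac12-o(1)\Big)\,\theta\sqrt{\log(1/\theta)}\ \le\ 1-C_q\ \le\ \Big(\sqrt{\frac8\pi}+o(1)\Big)\,\theta\sqrt{\log(1/\theta)} .
\]
The upper bound is achieved by $U=1_{x_1>\tau}$ and $V=1_{y_1>\tau}$ with $\tau=2\sqrt{\log(1/\theta)}$.
\end{theorem}
\seeapp{E}

Thus moving the threshold away from zero improves sign-sign projections by a factor of order $\sqrt\ell$, and vector quantization can gain at most a further constant factor.

The last theorem of this section shows that (\ref{eq:product}) describes the tradeoff between the two sides, up to logarithmic factors.

\begin{theorem}\label{thm:tradeoff}
Fix $1<\gamma<2$. Let $U=1_{x_1>\tau}$ and $V=1_{y_1>\rho\tau-\sigma\ell}$, with $\tau=\theta^{1-\gamma}$. As $\theta\to0$,
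\[
\frac{H(U|V)}{H(U)}=O\big(\theta^\gamma\ell^2\big),\qquad \frac{H(V|U)}{H(V)}=O\big(\theta^{2-\gamma}\ell\big).
\]
\end{theorem}
\seeapp{F}

So a vanishing fraction of extra bits in the query already reduces the waste on the stored side to $\theta^{\gamma+o(1)}$, for any $\gamma<2$. Asymmetry is necessary for the gain, but full precision is not.

\section{A Numerical Comparison}

Table~\ref{tab:values} evaluates the bounds at four similarities. The bound on $C_q$ is (\ref{eq:twopiece}) in Appendix D, with $B=0.14,\,0.22,\,0.40,\,0.70$ respectively. The bound on $C_s$ is from Lemma~\ref{lem:sf}.

\begin{table}[h]
\centering
\caption{Information per bit, and the order of the wasted fraction as $\theta\to0$.}\label{tab:values}
\medskip
\begin{tabular}{llccccc}\hline
Scheme& &$\rho=0.5$&$0.7$&$0.9$&$0.99$&$1-C$\\\hline
Sign-sign&$C_1\approx$&0.082&0.184&0.406&0.735&$\theta\ell$\\
Best with a quantized query&$C_q\le$&0.120&0.257&0.523&0.833&$\theta\sqrt\ell$\\
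Sign-full&$C_s\ge$&0.123&0.269&0.548&0.852&$\theta$\\
Best with a full query&$C_f\approx$&0.250&0.490&0.810&0.980&$\theta^2$\\\hline
\end{tabular}
\end{table}

\section{Near-Neighbor Search}\label{sec:search}

We now translate the bounds into storage. Let $u_1,\dots,u_N$ and $z$ be iid $N(0,I_D)$, let $J$ be an independent uniform index, and let the query be $v=\rho u_J+\sigma z$. For large $D$, its cosine with $u_J$ is close to $\rho$ and its cosines with the other vectors are close to $0$. The task is to find $J$.

A \emph{$k$-bit two-sided scheme} consists of maps $f,g:\mathbb{R}^D\to\{0,1\}^k$ and a decoder that sees $f(u_1),\dots,f(u_N)$ and $g(v)$. The maps may be drawn jointly at random, independently of the data. They need not be built from projections.

\begin{theorem}\label{thm:search}
(a) A $k$-bit two-sided scheme that finds $J$ with probability at least $1-\delta$ satisfies
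\[
k\,C_q\ge(1-\delta)\log_2N-1 .
\]
(b) Fix $\epsilon>0$ and let $N\to\infty$. Sign-full projections on $k=\lceil(1+\epsilon)C_s^{-1}\log_2N\rceil\le D$ orthonormal directions find $J$ with probability tending to one.

\noindent(c) Let $U,V$ come from one nonconstant deterministic scalar quantizer applied to $x_1,y_1$. For $D$ large enough, a two-sided scheme achieves (b) with $I(U;V)/H(U)$ in place of $C_s$.
\end{theorem}
\seeapp{G}

This is the usual coding argument, as in \cite{WO}. Combined with Theorem~\ref{thm:main}, it shows that at every $\rho$, for vanishing error and large $N$, sign-full projections need fewer bits than every two-sided scheme.

At high similarity the relevant quantity is the overhead $k-\log_2N$. Up to $O(1)$, this is the space per vector when the codes are kept as a sorted list. By Theorem~\ref{thm:high}, the least overhead of a two-sided scheme is of order $\theta\sqrt\ell\,\log N$. For sign-full projections it is of order $\theta\log N$.

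\section{Conclusion}

No choice of symmetric quantizer reproduces the retrieval advantage of sign-full projections, at any similarity. At high similarity the best symmetric scheme wastes a fraction $\Theta(\theta\sqrt{\log(1/\theta)})$ of its bits.

We have not found the exact value of $C_q$, and the constant in Theorem~\ref{thm:high} is only located between $0.5$ and $1.6$. The results concern telling a neighbor from unrelated vectors. They make no claim about the variance of estimators of $\rho$.

\appendix

\section{Proof of Lemma 1}

Let $g(z)=h(\Phi(z))$ and $L(z)=\log\frac{\Phi(z)}{1-\Phi(z)}$. Then $g$ is even, $g'=-\phi L$, $L(0)=0$, and $L'=\phi/(\Phi(1-\Phi))$. Owen's identity \cite{Owen} states that
\[
\Phi(z)(1-\Phi(z))=\frac1\pi\int_0^1\frac{e^{-z^2(1+t^2)/2}}{1+t^2}\,dt .
\]
Let $T$ have density $4/(\pi(1+t^2))$ on $[0,1]$, and put $M(\lambda)=Ee^{-\lambda T^2}$ and $\mu=ET^2=4/\pi-1$. Then
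\begin{equation}\label{eq:Lprime}
L'(z)=\frac{4}{\sqrt{2\pi}\,M(z^2/2)} .
\end{equation}

We claim that $M(\lambda)\ge1/(1+\mu\lambda)$ for $\lambda\ge0$. The difference $F(\lambda)$ of the two sides is the Laplace transform of
\[
f(s)=\frac{2\cdot1_{s<1}}{\pi\sqrt s\,(1+s)}-\frac1\mu e^{-s/\mu},\qquad s>0 .
\]
The logarithm of the ratio of the two terms is strictly convex on $(0,1)$, and $f<0$ on $(1,\infty)$. So $f$ changes sign at most three times. Inside its interval of convergence, a Laplace transform has at most as many real zeros, counted with multiplicity, as the transformed function has sign changes \cite[Part V, Problem 80]{PS}. Here
\[
F(0)=F'(0)=0,\qquad F''(0)=1-\frac8{3\pi}-2\mu^2=0.0018\ldots>0 .
\]
Also $F>0$ for large $\lambda$, since $M(\lambda)$ is of order $\lambda^{-1/2}$. A negative value of $F$ on $(0,\infty)$ would therefore give four zeros. This proves the claim.

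From (\ref{eq:Lprime}) and $1\le1/M(\lambda)\le1+\mu\lambda$ we get, for $z\ge0$,
\[
\frac2\pi ze^{-z^2/2}\le\phi(z)L(z)\le\frac2\pi\Big(z+\frac{\mu z^3}6\Big)e^{-z^2/2}.
\]
Integrating the first inequality over $[0,z]$ and the second over $[z,\infty)$ gives
\[
g(z)\le\log2-\frac2\pi\big(1-e^{-z^2/2}\big),\qquad g(z)\le\frac2\pi\Big(1+\frac\mu3+\frac{\mu z^2}6\Big)e^{-z^2/2}.
\]
By (\ref{eq:Lprime}), $L'$ increases on $[0,\infty)$, and so does $L(z)/z$. Hence
\[
g(z)e^{z^2/2}=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-s}\,\frac{L(\sqrt{z^2+2s})}{\sqrt{z^2+2s}}\,ds\ \ge\ g(0)=\log2 .
\]
Now take expectations at $z=\rho y_1/\sigma$, using $Ee^{-z^2/2}=\sigma$ and $Ez^2e^{-z^2/2}=\rho^2\sigma$. The lemma follows because $\kappa(1+\mu/3)<1.0022$ and $\kappa\mu/6<0.0419$.\hfill$\Box$

\section{Proof of Theorem 1}

Write $p_a(x)=\Pr(U=a\,|\,x)$ and $q_b(y)=\Pr(V=b\,|\,y)$. Let $p_a^t$ and $q_b^t$ be their convolutions with $N(0,tI_n)$.

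\paragraph{Smoothing.} If $U$ takes $A$ values, replace $p_a$ by $(1-\epsilon)p_a^\epsilon+\epsilon/A$, and do the same for $q_b$. These quantizers are smooth and converge almost everywhere to the original ones as $\epsilon\to0$. The alphabets are finite, so $K_1$, $K_2$ and $I(U;V)$ converge by dominated convergence. We may therefore assume smoothness, both here and in the definition of $C_q$.

\paragraph{Revealing the projections gradually.} We use the standard representation of entropy along a Brownian path; see, for example, \cite{Lehec}. Let $r$ be as in Lemma~\ref{lem:master}. With independent Brownian motions $W,W'$ in $\mathbb{R}^n$, set
\[
X_t=\int_t^1dW_s,\qquad Y_t=\int_t^1\Big(r(s)\,dW_s+\sqrt{1-r(s)^2}\,dW'_s\Big).
\]
Then $(x,y)=(X_0,Y_0)$ has law (\ref{eq:model}), and $t$ is the variance not yet revealed. Let $P_{ab}^t(X_t,Y_t)=\Pr(U=a,V=b\,|\,X_t,Y_t)$, where $P_{ab}^t$ is the convolution of $p_a(x)q_b(y)$ with the law of $(X_0-X_t,Y_0-Y_t)$. Its marginals are
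\begin{equation}\label{eq:marg}
\sum_bP_{ab}^t(x,y)=p_a^t(x),\qquad\sum_aP_{ab}^t(x,y)=q_b^t(y).
\end{equation}
Define four random vectors, each depending on $t$:
\begin{align*}
\xi&=\nabla\log p_U^t(X_t),&\alpha&=\nabla_x\log P_{UV}^t(X_t,Y_t),\\
\zeta&=\nabla\log q_V^t(Y_t),&\beta&=\nabla_y\log P_{UV}^t(X_t,Y_t).
\end{align*}
As $t$ decreases, each conditional probability $P$ is a martingale bounded away from zero. It\^o's formula for $-P\log P$ gives
\begin{equation}\label{eq:ito}
\begin{gathered}
\frac d{dt}H(U|X_t,Y_t)=\frac12E|\xi|^2,\qquad\frac d{dt}H(V|X_t,Y_t)=\frac12E|\zeta|^2,\\
\frac d{dt}H(U,V|X_t,Y_t)=\frac12E\big(|\alpha|^2+2r\,\alpha\cdot\beta+|\beta|^2\big).
\end{gathered}
\end{equation}
Differentiating (\ref{eq:marg}) in $x$ and $y$ shows that the conditional mean of $(\alpha,\beta)$ is $(\xi,0)$ given $(X_t,Y_t,U)$, and $(0,\zeta)$ given $(X_t,Y_t,V)$. Therefore
\begin{equation}\label{eq:orth}
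E\,\alpha\cdot\xi=E|\xi|^2,\qquad E\,\beta\cdot\zeta=E|\zeta|^2,\qquad E\,\alpha\cdot\zeta=E\,\beta\cdot\xi=0 .
\end{equation}

\paragraph{The inequality.} Assume $K_1K_2>0$, as otherwise (\ref{eq:product}) is trivial. Take $r\equiv\rho$. For $\mathbb{C}^n$-valued processes let $\langle f,g\rangle=\frac12\int_0^1E\,f\cdot\bar g\,dt$, and put $\omega=\alpha+e^{i\theta}\beta$. By (\ref{eq:ito}) and (\ref{eq:orth}),
\[
\|\xi\|^2=\langle\omega,\xi\rangle=K_1,\qquad\|\zeta\|^2=K_2,\qquad\langle\omega,\zeta\rangle=e^{i\theta}K_2,
\]
\[
\|\omega\|^2=I(U,V;x,y)=K_1+K_2-I(U;V)=:K_{12}.
\]
Project $\xi$ and $\zeta$ on the orthogonal complement of $\omega$. The projections have squared norms $K_1-K_1^2/K_{12}$ and $K_2-K_2^2/K_{12}$, and inner product $\langle\xi,\zeta\rangle-e^{i\theta}K_1K_2/K_{12}$. Since $\langle\xi,\zeta\rangle$ is real, this inner product has modulus at least $\sigma K_1K_2/K_{12}$. Cauchy--Schwarz now gives
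\[
(K_{12}-K_1)(K_{12}-K_2)\ge\sigma^2K_1K_2,
\]
which is (\ref{eq:product}). Finally, the inequalities between the geometric, arithmetic and harmonic means give
\[
\sigma\le1-\frac{I(U;V)}2\Big(\frac1{K_1}+\frac1{K_2}\Big)\le1-\frac{I(U;V)}K .\tag*{$\Box$}
\]

\section{Proof of Lemma 2}

In the notation of Appendix B, let
\[
\psi(t)=\tfrac14E\big(|\xi|^2+|\zeta|^2\big).
\]
This function is continuous and does not depend on $r$ or $\rho$. By (\ref{eq:ito}), $\int_0^1\psi=K$.

Fix $t$ and write $w=w(t)$. The unrevealed pair $(x-X_t,\,y-Y_t)$ has variances $t$ and covariance $t-w$ in each coordinate. We may thus write it as $(Z+Z_1,\,Z+Z_2)$, where $Z\sim N(0,(t-w)I_n)$ and $Z_1,Z_2\sim N(0,wI_n)$ are independent of each other and of $(X_t,Y_t)$. Define
\[
\tilde\xi=\nabla\log p_U^w(X_t+Z),\qquad\tilde\zeta=\nabla\log q_V^w(Y_t+Z).
\]
Since $E_Z\nabla p_a^w(X_t+Z)=\nabla p_a^t(X_t)$, we have
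\begin{equation}\label{eq:mart}
E(\tilde\xi\,|\,X_t,U)=\xi,\qquad E(\tilde\zeta\,|\,Y_t,V)=\zeta .
\end{equation}
Each of these identities concerns one quantizer only and holds for every $w\in[0,t]$. By Jensen's inequality, $\psi$ is nonincreasing.

Given $(X_t,Y_t,Z)$, the codes $U$ and $V$ are independent, and $\tilde\xi,\tilde\zeta$ have mean zero. Hence $E\,\tilde\xi\cdot\zeta=E\,\xi\cdot\tilde\zeta=E\,\tilde\xi\cdot\tilde\zeta=0$. With (\ref{eq:mart}) and (\ref{eq:orth}), this gives, for either choice of sign,
\[
E|\tilde\xi\pm\tilde\zeta|^2=4\psi(w),\qquad E(\tilde\xi\pm\tilde\zeta)\cdot(\xi\pm\zeta)=E(\alpha\pm\beta)\cdot(\xi\pm\zeta)=4\psi(t).
\]
Suppose $\psi(t)>0$, and define $c$ by $E|\xi\pm\zeta|^2=4(1\pm c)\psi(t)$. Cauchy--Schwarz yields $|c|<1$ and
\begin{equation}\label{eq:cs}
\frac{\psi(t)}{1\pm c}\le\psi(w),\qquad E|\alpha\pm\beta|^2\ge\frac{4\psi(t)}{1\pm c}.
\end{equation}

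Let $\mathcal I(t)=I(U;V|X_t,Y_t)$, so that $\mathcal I(0)=0$ and $\mathcal I(1)=I(U;V)$. By (\ref{eq:ito}) and (\ref{eq:cs}),
\begin{align*}
\mathcal I'(t)&=2\psi(t)-\frac{1+r}4E|\alpha+\beta|^2-\frac{1-r}4E|\alpha-\beta|^2\\
&\le\psi(t)\Big[2-\frac{1+r}{1+c}-\frac{1-r}{1-c}\Big]\\
&\le\psi(t)\Big[2-\frac{1+r}{1+c}-\frac{1-r+m}{1-c}\Big]+m\psi(w).
\end{align*}
For every $|c|<1$, Cauchy--Schwarz also gives
\[
\frac{1+r}{1+c}+\frac{1-r+m}{1-c}\ge\frac12\Big(\sqrt{1+r}+\sqrt{1-r+m}\Big)^2=2+m-\Gamma .
\]
Thus $\mathcal I'(t)\le(\Gamma-m)\psi(t)+m\psi(w)$. If $\psi(t)=0$, this still holds because then $\mathcal I'(t)\le0$. Integrating over $t$ proves (\ref{eq:master}).\hfill$\Box$

\section{Proof of Theorem 2}

\subsection*{The case $\rho\ge1/2$}

Let $r=r_1=0.8\rho$ on $[0,1-\rho]$ and $r=r_2=0.2+0.8\rho$ on $(1-\rho,1]$, so that $\int r=\rho$. For a constant $B\ge0$, take $m=B(1-r)=Bw'$. Then
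\[
\int_0^1m\,\psi(w)\,dt=B\int_0^{1-\rho}\psi,\qquad\Gamma-m=1-\frac{(1-r)B}2-\sqrt{(1-r^2)(1+B)} .
\]
Lemma~\ref{lem:master} gives $I(U;V)\le(1-e_1)\int_0^{1-\rho}\psi+(1-e_2)\int_{1-\rho}^1\psi$, where
\[
e_1=\sqrt{(1-r_1^2)(1+B)}-\frac{(1+r_1)B}2,\qquad e_2=\sqrt{(1-r_2^2)(1+B)}+\frac{(1-r_2)B}2 .
\]
Hence
\begin{equation}\label{eq:twopiece}
C_q\le1-\min(e_1,e_2).
\end{equation}
Put $b(\rho)=1.0022+0.0419\rho^2$. By Lemma~\ref{lem:sf}, it suffices to choose $B$ so that $e_1$ and $e_2$ both exceed $\sigma b$. We use a constant $B$ on each of five intervals. In the table, $e_i/\sigma$ is rounded down and $b$ is rounded up.

\begin{center}
\begin{tabular}{cc|cc|cc}\hline
& &\multicolumn{2}{c|}{left endpoint}&\multicolumn{2}{c}{right endpoint}\\
$\rho$&$B$&$e_1/\sigma$&$b$&$e_2/\sigma$&$b$\\\hline
$[0.50,0.55]$&0.15&1.0136&1.0127&1.0189&1.0149\\
$[0.55,0.62]$&0.17&1.0164&1.0149&1.0228&1.0184\\
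$[0.62,0.72]$&0.20&1.0216&1.0184&1.0278&1.0240\\
$[0.72,0.87]$&0.26&1.0269&1.0240&1.0383&1.0340\\
$[0.87,1)$&0.38&1.0572&1.0340&1.0507&1.0441\\\hline
\end{tabular}
\end{center}

These endpoint checks suffice. For fixed $B$, the ratio
\[
\frac{e_2}\sigma=\sqrt{(1+B)\Big(0.64+\frac{0.32}{1+\rho}\Big)}+0.4B\sqrt{\frac{1-\rho}{1+\rho}}
\]
decreases in $\rho$, while $b$ increases. In every row $B\le0.38$, $B\le0.44\rho$ and $\sigma<0.87$, so
\[
-\frac{de_1}{d\rho}=\frac{0.64\rho\sqrt{1+B}}{\sqrt{1-0.64\rho^2}}+0.4B\ \le\ 0.91\,\frac\rho\sigma\ <\ \big(0.9184+0.1257\rho^2\big)\frac\rho\sigma=-\frac{d(\sigma b)}{d\rho}.
\]
Thus $e_1-\sigma b$ increases on each interval.

\subsection*{The case $\rho\le1/2$}

Take $r(t)=\rho(\frac12+t)$ and $m(t)=\rho(1-t)/2$. Then $w(t)=t-\rho t(1+t)/2$, which increases from $0$ to $1-\rho$. Since $\psi$ is nonincreasing, $\psi(t)=\nu([t,1])$ for a finite measure $\nu$, and $K=\int\tau\,d\nu(\tau)$. Lemma~\ref{lem:master} becomes
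\[
I(U;V)\le\int\Lambda\,d\nu,\qquad\Lambda(\tau)=\int_0^\tau\Gamma(t)\,dt+\int_{\{t:\ w(t)\le\tau<t\}}m(t)\,dt .
\]
We will show that $\Lambda(\tau)\le\rho^2\max(s_1,s_2)\,\tau$ for all $\tau$, where
\[
s_1=0.448-0.0295\rho+0.225\rho^2,\qquad s_2=0.448+0.0602\rho .
\]
This is enough. By Lemma~\ref{lem:sf} and the series for $1-\sigma$,
\[
C_s/\rho^2\ge s_0:=0.4592+0.1148\rho^2+0.0574\rho^4 .
\]
The difference $s_0-s_1$ is concave on $[0,1/2]$ and positive at both ends. The difference $s_0-s_2$ is at least $0.0112-0.0602\rho+0.1148\rho^2$, which has no real root.

\paragraph{A bound on $\Gamma$.} Put $d=r-m/2=\rho(1+5t)/4\le3/4$ and $A=1+m/2\in[1,9/8]$. Then $\Gamma=A-\sqrt{A^2-d^2}$, which increases in $t$. We have
\[
\frac2{1+\sqrt{1-d^2}}=1+\frac{d^2}{(1+\sqrt{1-d^2})^2}\le1+0.37d^2,\qquad\frac1A\le1-\frac29\rho(1-t).
\]
Therefore
\begin{equation}\label{eq:Gamma}
\Gamma\le\frac{d^2}{A(1+\sqrt{1-d^2})}\le\frac{d^2}2\Big[1+0.37d^2-\frac29\rho(1-t)\Big].
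\end{equation}

\paragraph{The point $\tau=1$.} Over $[0,1]$, $\int d^2=\frac{43}{48}\rho^2$, $\int d^4=\frac{311}{256}\rho^4$ and $\int d^2(1-t)=\frac{17}{64}\rho^2$. So (\ref{eq:Gamma}) gives $\Lambda(1)\le\rho^2s_1$.

\paragraph{The range $\tau\le1-\rho$.} Here $\tau=w(a)$ for some $a\in[0,1]$. Direct integration gives
\[
\int_0^\tau\frac{d^2}2\,dt=\rho^2\tau R_1,\qquad\int_\tau^am\,dt=\rho^2\tau R_2,
\]
\[
R_1=\frac{1+5\tau+25\tau^2/3}{32}\le0.448,\qquad R_2=\frac{(1+a)\big(1-a+\rho a(1+a)/4\big)}{2\big(2-\rho(1+a)\big)} .
\]
Under the density proportional to $d^2$ on $[0,\tau]$, the mean of $t$ is at most $3\tau/4$, because $d^2/t^2$ decreases. On this interval $d^2\le\rho(1-\tau)(1+5\tau)^2/16$. By (\ref{eq:Gamma}), $\int_0^\tau\Gamma\le\rho^2\tau R_1(1+\rho\chi(\tau))$, where
\[
\chi(\tau)=\frac{0.37}{16}(1-\tau)(1+5\tau)^2-\frac29+\frac\tau6 .
\]
The maximum of this cubic on $[0,1]$ is at $\tau=0.706\ldots$ and is less than $0.036$.

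For fixed $a$, both $R_1$ and $R_2$ are convex in $\rho$, so we bound their sum at $\rho=0$ and $\rho=1/2$. At $\rho=0$ it is $(27+15a+a^2)/96\le0.448$. At $\rho=1/2$ we have $\tau=a(3-a)/4$, and the sum is
\[
\frac{33}{32}+\frac{21}{32}\tau+\frac{25}{96}\tau^2-\frac2{3-a}.
\]
Its second derivative in $a$ is at most $-\frac{21}{64}+\frac{25}{48}\cdot\frac9{16}<0$. At $a=0.65$ its value is below $0.4688$ and its derivative lies in $(0,0.0013)$. So it is below $0.47$ on $[0,1]$. Hence $R_1+R_2\le0.448+0.044\rho$, and
\[
\Lambda(\tau)\le\rho^2\tau\,\big(0.448+0.044\rho+0.448\cdot0.036\rho\big)\le\rho^2s_2\tau .
\]

\paragraph{The range $1-\rho\le\tau\le1$.} Here $\Lambda(\tau)=\int_0^\tau\Gamma+\rho(1-\tau)^2/4$ is convex, and the required linear bound holds at both ends.\hfill$\Box$

\section{Proof of Theorem 3}

\subsection*{Lower bound}

Fix two smooth quantizers with $K>0$. Let $\Delta(\eta)=1-I(U;V)/K$, computed at correlation $\cos\eta$, and put $S=\Delta(\theta)/\theta$. By Theorem~\ref{thm:product}, $S>0$. We must show $S^2\ge(1-o(1))\ell/4$, so we may assume $S\le\sqrt\ell$. All $o(1)$ terms below are uniform in the quantizers and in $j$. Divide $\psi$ by $K$, so that $\int_0^1\psi=1$.

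\paragraph{Larger angles.} We apply the rotation argument of Kindler and O'Donnell \cite{KO} to conditional information. Let $\Omega=(x,x')$ be a pair of independent standard normal vectors. Let $U_i$ be the output on $x\cos i\theta+x'\sin i\theta$ of the first quantizer for even $i$, and of the second for odd $i$, with independent randomness. For $i\ne j$ set
\[
\delta(i,j)=H(U_i|U_j)-H(U_i|\Omega)=I(U_i;\Omega\,|\,U_j).
\]
For distinct $i,j,l$,
\[
\delta(i,l)\le I(U_i,U_j;\Omega\,|\,U_l)=\delta(j,l)+H(U_i|U_j,U_l)-H(U_i|\Omega)\le\delta(j,l)+\delta(i,j).
\]
When $j-i$ is odd, $\delta(i,j)+\delta(j,i)=2K\Delta(|j-i|\theta)$. It follows that
\begin{equation}\label{eq:subadd}
\Delta(\eta_j)\le S\eta_j,\qquad\text{where }\eta_j=(2j+1)\theta .
\end{equation}
Let $j_*$ be the largest $j$ with $\eta_j\le1/\ell$, so that $\log j_*=(1+o(1))\ell$. For $0\le j\le j_*$, put
\[
t_j=1-\cos\eta_j,\qquad\psi_j=\psi(t_j),\qquad Q_j=\int_{t_j}^1\psi^2 .
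\]

\paragraph{One inequality at each angle.} Apply Lemma~\ref{lem:master} at correlation $\cos\eta_j$, with $r=m=0$ on $[0,t_j]$ and $r=1$ on $(t_j,1]$. On the second interval $w=t_j$ and $\Gamma-m\le1-\sqrt{2m}$.

Taking $m=0$ there gives $\int_0^{t_j}\psi\le\Delta(\eta_j)\le\ell^{-1/2}$. Hence $\psi_j>0$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:Qlow}
Q_j\ge\Big(\int_{t_j}^1\psi\Big)^2\ge1-o(1).
\end{equation}
Taking instead $m=\psi^2/(2\psi_j^2)$ there, and using (\ref{eq:subadd}), gives
\[
S\eta_j\ \ge\ \int_0^{t_j}\psi+\frac{Q_j}{2\psi_j}\ \ge\ t_j\psi_j+\frac{Q_j}{2\psi_j}.
\]
This has two consequences:
\begin{equation}\label{eq:two}
\psi_j\ge\frac{Q_j}{2S\eta_j},\qquad Q_j\le\frac{S^2\eta_j^2}{2t_j}=(1+o(1))S^2 .
\end{equation}

\paragraph{Summing over angles.} For $1\le j\le j_*$ we have $t_j-t_{j-1}=2\sin\theta\sin(2j\theta)=(1+o(1))4j\theta^2$. By monotonicity of $\psi$ and the first part of (\ref{eq:two}),
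\[
Q_{j-1}\ge Q_j+(t_j-t_{j-1})\psi_j^2\ge Q_j+\epsilon_jQ_j^2,\qquad\epsilon_j=\frac{t_j-t_{j-1}}{4S^2\eta_j^2}=\frac{(1+o(1))\,j}{S^2(2j+1)^2}.
\]
By the second part of (\ref{eq:two}), $\epsilon_jQ_j\le1/j$ for small $\theta$. Therefore
\[
\frac1{Q_j}-\frac1{Q_{j-1}}\ge\frac{\epsilon_j}{1+\epsilon_jQ_j}\ge\frac{1-o(1)}{S^2}\cdot\frac{j^2}{(j+1)(2j+1)^2}.
\]
Summing over $j$ gives $1/Q_{j_*}\ge(1-o(1))\ell/(4S^2)$. With (\ref{eq:Qlow}), this yields $S^2\ge(1-o(1))\ell/4$.

\subsection*{Upper bound}

For binary $U,V$, write $\pi_{ab}=\Pr(U=a,V=b)$. From $h(s)\le s\log(e/s)$,
\begin{equation}\label{eq:binary}
H(U|V)\le\pi_{01}\log\frac{e\Pr(V=1)}{\pi_{01}}+\pi_{10}\log\frac e{\pi_{10}} .
\end{equation}
The right side increases in $\pi_{01}\le\Pr(V=1)$ and in $\pi_{10}\le1$.

Take the common threshold $\tau=2\sqrt\ell$, and let $p=1-\Phi(\tau)\sim\phi(\tau)/\tau$. Then $K=h(p)\sim\tau\phi(\tau)/2=\sqrt\ell\,\phi(\tau)$. The derivative of $\Pr(x_1>\tau,y_1>\tau)$ in $\rho$ is the bivariate normal density at $(\tau,\tau)$. Integrating from correlation $1$ gives
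\[
\pi_{01}=\pi_{10}=\frac1{2\pi}\int_0^\theta e^{-\tau^2/(1+\cos\eta)}\,d\eta\le\bar\pi:=\frac{\theta\phi(\tau)}{\sqrt{2\pi}} .
\]
Now $\log(ep/\bar\pi)\sim\ell$ and $\log(e/\bar\pi)\sim\ell+\tau^2/2=3\ell$. By (\ref{eq:binary}),
\[
1-C_q\le\frac{H(U|V)}K\le(1+o(1))\frac{4\ell\,\bar\pi}{\sqrt\ell\,\phi(\tau)}=(1+o(1))\sqrt{\frac8\pi}\,\theta\sqrt\ell .\tag*{$\Box$}
\]

\section{Proof of Theorem 4}

Let $\tau'=\rho\tau-\sigma\ell$, $p=1-\Phi(\tau)$, $p'=1-\Phi(\tau')$, and $\epsilon=\theta\tau\ell=\theta^{2-\gamma}\ell\to0$. For small $\theta$ we have $0\le\tau-\tau'\le2\theta\ell$. The normal hazard rate is at most $\tau+1$ on $[\tau',\tau]$, so $p\le p'\le p(1+O(\epsilon))$. In particular, $H(U)\sim H(V)\sim p\tau^2/2$.

Write $y_1=\rho x_1+\sigma z$, with $z$ standard normal and independent of $x_1$. If $U=1$ and $V=0$, then $z\le-\ell$. Thus
\[
\pi_{10}\le pe^{-\ell^2/2},\qquad\pi_{01}=p'-p+\pi_{10}=O(p\epsilon).
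\]
The factor $e^{-\ell^2/2}$ is smaller than every power of $\theta$. By (\ref{eq:binary}), and by the same bound with $U$ and $V$ exchanged,
\[
H(U|V)=O(p\epsilon\ell),\qquad H(V|U)=O(p\epsilon\tau^2).
\]
Dividing by $p\tau^2/2$ gives both claims.\hfill$\Box$

\section{Proof of Theorem 5}

(a) Condition on $f$ and $g$, and let $U_i=f(u_i)$ and $V=g(v)$. The pair $(u_J,v)$ has law (\ref{eq:model}) with $n=D$, so
\[
I(J;V\,|\,U_1,\dots,U_N)\le H(V)-H(V|U_J)\le C_q\,k\log2 .
\]
The index $J$ is independent of the maps and of the stored codes. Averaging over the maps and applying Fano's inequality gives the claim.

(b), (c) Use $n$ orthonormal directions. Let $U_{ij}$ be the quantized $j$th projection of $u_i$. Let $V_j$ be the $j$th projection of $v$, unquantized in (b) and quantized in (c), and put $I_0=I(U_{J1};V_1)$. Rank item $i$ by
\[
\sum_{j=1}^n\log\frac{P(U_{ij}\,|\,V_j)}{P(U_{ij})},
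\]
with probabilities computed under the law of a true pair. In (b) this is, up to a constant, the sign-full log-likelihood of \cite{Li}.

Fix $\epsilon'>0$. By the law of large numbers, the score of $J$ exceeds $n(I_0-\epsilon')$ with probability tending to one. Each other item is independent of the query. By Markov's inequality for the exponential of its score, it reaches this level with probability at most $e^{-n(I_0-\epsilon')}$. So the search succeeds with probability tending to one if $\log N\le n(I_0-2\epsilon')$. Taking $n=k$ and $\epsilon'$ small proves (b).

For (c), encode on each side only the sequences of probability at least $e^{-n(H(U)+\epsilon')}$. Map all other sequences to one spare symbol, which the decoder ignores. This takes at most $n(H(U)+\epsilon')/\log2+2$ bits. The sequences of $u_J$ and $v$ are both retained with probability tending to one, so the same argument applies.\hfill$\Box$

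\end{document}
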